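# Exact Blind Multichannel Inpainting at the Oracle Sampling Rate in Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multichannel data are often sparse only once their channels have been unmixed, and the mixing matrix is rarely known. Bobin, Moudden, Fadili and Starck proposed to learn this matrix from the incomplete data while inpainting them. We prove that, in a random model, this can be done exactly, with high probability and in polynomial time.

In the model, $m$ channels mix $r\le m$ independent Bernoulli–Gaussian sources of small density $p$ through an unknown matrix of bounded condition number. Both $r$ and $p$ are known. The sources are expanded in a known Gaussian dictionary with $T\gtrsim p^{-2}m^2\log^5T$ atoms, so about $K=rpT$ coefficients are active.

When $r=m$, any fixed mask suffices if it leaves of the order of $K\log(1/p)$ samples, equally shared between the channels. This is the order required by Basis Pursuit when the mixing matrix is given, and it holds even if no channel is sparse. When $r<m$ and the rows of the mixing matrix have comparable norms, the same number suffices for masks that observe at most one channel per pixel.

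The algorithm is a variant of adaptive multichannel Morphological Component Analysis, started from a cumulant estimate. It converges geometrically and is stable to small noise that is independent of the dictionary and the sources.

## Introduction

A colour image or a hyperspectral cube with $m$ channels and $t$ pixels can be stored as an $m\times t$ matrix $X$. In multichannel Morphological Component Analysis (mMCA) [1], this matrix is represented by a spectral dictionary $\Xi$, a spatial dictionary $\Phi$ and a sparse coefficient matrix $\alpha$. Inpainting is the problem of restoring $X$ from

$$Y=\mathcal M\odot(X+N),\qquad X=\Xi\,\alpha\,\Phi, \tag{1}$$

where $\mathcal M$ is a binary mask, $\odot$ is the entrywise product and $N$ is noise. The mask may differ from one channel to another.

The rows of $\alpha$ are sparse sources, and each channel mixes them. With many sources, no channel is sparse. One must then know $\Xi$ to benefit from sparsity, but the usual ways of learning $\Xi$ need the coefficients $\Xi\alpha$, which the mask hides. Bobin, Moudden, Fadili and Starck [1, Section 3] addressed this by alternating thresholding with least-squares updates of $\Xi$. They restored a colour image with 90% of its samples missing. Their theorems, however, concern complete data and known dictionaries.

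Related algorithms have been developed for blind source separation (BSS) from complete [2], compressed [3] or blurred [4] data. The existing recovery theory mainly treats two easier problems.

- When $\Xi$ is known, (1) is a structured compressed sensing problem [5–8]. We call it the *oracle* problem.
- When $\Xi\alpha$ is fully observed, finding $\Xi$ is dictionary learning or Independent Component Analysis (ICA), and provably efficient methods exist [9–11].

Blind compressed sensing [12] and dictionary learning from incomplete samples [13] assume that each column of $\Xi\alpha$ is measured separately. In (1), every sample mixes all the columns. To our knowledge, no efficient algorithm has been proved to solve (1) at the oracle sampling rate when $\Xi$ is unknown.

**Contributions :** We give such an algorithm for Gaussian spatial dictionaries, independent sparse sources and well-conditioned $\Xi$, provided the dictionary is large compared with the number of channels. Section 1 describes the algorithm and states the recovery theorem. The proof uses a restricted isometry estimate that allows the masks of the channels to overlap arbitrarily and loses no logarithm of the dimensions. Section 2 derives consequences for multispectral and hyperspectral inpainting. Section 3 discusses the hypotheses and the links with BSS. All proofs are in the appendix.

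## Notations and definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $A^\dagger$ for the pseudo-inverse. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. A *scaled permutation* is the product of a permutation matrix and an invertible diagonal matrix.

The set $\mathcal S_s$ consists of the $r\times T$ matrices with at most $s$ non-zero entries in each row. The hard-thresholding operator $\mathcal H_s$ keeps the $s$ entries of largest modulus in each row, ties being broken by position.

Let $z$ be a matrix with columns $z_1,\dots,z_{T'}$, and put $\hat\Sigma=zz^T/T'$. Its *cumulant operator* acts on symmetric matrices by

$$\mathcal K_z(U)=\frac1{T'}\sum_j(z_j^TUz_j)\,z_jz_j^T-\operatorname{Trace}(U\hat\Sigma)\,\hat\Sigma-2\hat\Sigma U\hat\Sigma .$$

It is self-adjoint, and for every matrix $L$,

$$\mathcal K_{Lz}(U)=L\,\mathcal K_z(L^TUL)\,L^T. \tag{2}$$

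## 1 Adaptive Morphological Component Analysis For Incomplete Data

### 1.1 The data model

We make the following assumptions throughout.

- The spectral dictionary $\Xi$ is a fixed unknown $m\times r$ matrix, $r\le m$, with singular values in $[1/\kappa,1]$.
- The spatial dictionary is $\Phi=G/\sqrt t$, where $G$ is a known $T\times t$ standard Gaussian matrix and $T\ge3$.
- The $r\times T$ matrix $\alpha$ is independent of $\Phi$ and has independent entries. Each is $\mathcal N(0,1)$ with probability $p$ and zero otherwise. We put $l=pT$ and $K=rl$.
- The mask is fixed and leaves $n$ samples in each channel. Any further samples may be discarded.
- The noise $N$ is fixed.

Random masks and noises independent of $(\alpha,\Phi)$ are covered by conditioning.

Let $D_j$ be the diagonal $m\times m$ matrix whose diagonal is column $j$ of $\mathcal M$. Then $\sum_jD_j=nI$. Apart from $n$, the mask enters our results only through

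$$\nu=\max_j\|D_j\Xi\|_{\rm op}^2,\qquad\text{which satisfies}\qquad \frac{r}{\kappa^2m}\le\nu\le1. \tag{3}$$

The lower bound holds because every row of $\Xi$ appears in some $D_j\Xi$.

It is convenient to normalize the observations. Set

$$\mathcal L(Z)=n^{-1/2}\,\mathcal M\odot(ZG),\qquad e=\sqrt{t/n}\;\mathcal M\odot N,\qquad y=\sqrt{t/n}\;Y .$$

Then $y=\mathcal L(\Xi\alpha)+e$, and $\mathbb E\|\mathcal LZ\|^2=\|Z\|^2$ for every fixed $Z$.

### 1.2 The algorithm

The algorithm uses $r$, $p$ and a small constant $\varepsilon$ that depends only on $\kappa$.

**The first estimate of the spectral dictionary :** This stage works on the back-projected data.

1. Compute $B=\mathcal L^*y=yG^T/\sqrt n$.
2. Let $\lambda$ list the $r$ largest eigenvalues of $(BB^T/T-yy^T/n)/p$, and let $U_r$ contain corresponding orthonormal eigenvectors. Set $W=\operatorname{diag}(\lambda)^{-1/2}U_r^T$.
3. Split the columns of $WB$ into two halves. Let $\mathcal K_1,\mathcal K_2$ be their cumulant operators divided by $3p(1-p)$. Let $\Pi$ project onto the span of the $r$ leading eigenvectors of $\mathcal K_1$.
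4. Repeat $T$ times:
   - Draw a standard Gaussian element $V$ of the Euclidean space of symmetric $r\times r$ matrices. Let $u$ be a leading unit eigenvector of $\mathcal K_2(\Pi V)$.
   - Discard $u$ if $u^T\mathcal K_2(uu^T)u<0.999$.
   - Otherwise apply $u\leftarrow\mathcal K_2(uu^T)u/\|\mathcal K_2(uu^T)u\|$, $\lceil\log_2T\rceil$ times.
5. From the resulting vectors, greedily choose a maximal family $u_1,u_2,\dots$ with $|\langle u_i,u_j\rangle|\le1/2$ for $i\ne j$. Set $\Xi^{(0)}=W^\dagger[u_1,u_2,\dots]$.

**The adaptive iteration :** Let $q=\lfloor(1+\varepsilon)l\rfloor$, and define the thresholding step

$$\mathcal T_A(\beta)=\mathcal H_q\big(\beta+A^\dagger\mathcal L^*(y-\mathcal L(A\beta))\big).$$

1. Obtain $\alpha^{(0)}$ by applying $\mathcal T_{\Xi^{(0)}}$ to the zero matrix $\lceil\log_2T\rceil$ times.
2. For $h=0,1,2,\dots$
   - Update the coefficients: $\alpha^{(h+1)}=\mathcal T_{\Xi^{(h)}}(\alpha^{(h)})$.
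   - Update the spectral dictionary: $\Xi^{(h+1)}=\arg\min_A\|y-\mathcal L(A\alpha^{(h+1)})\|$.

This is the alternation of [1, Section 3.2] with some changes. Each source keeps a fixed number of coefficients, as in iterative hard thresholding [14]. The residual is scaled by the inverse sampling rate and unmixed by a pseudo-inverse. The least-squares fit uses only the observed samples.

The first stage and each iteration require polynomially many standard operations of linear algebra.

### 1.3 Recovering the dictionary, the sources and the missing pixels

**Theorem 1 (Blind inpainting).** *For every $\kappa\ge1$ there are constants $\varepsilon>0$ and $C_0$ with the following property. In the model of Section 1.1, suppose that*

$$n\ge C_0\,\nu\,l\log(1/p),\qquad T\ge C_0\,p^{-2}m^2\log^5T,\qquad p\le\frac1{C_0},\qquad\|e\|\le\frac{\sqrt{\nu l}}{C_0}. \tag{4}$$

*Then, with probability at least $1-1/T$, there are scaled permutations $P_h$ such that, for all $h\ge0$,*

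$$\sqrt l\,\|\Xi^{(h)}P_h-\Xi\|+\|P_h^{-1}\alpha^{(h)}-\alpha\|\le2^{-h}\sqrt l+C_0\|e\| .$$

*In particular, if $N=0$, then $\Xi^{(h)}\alpha^{(h)}\Phi$ converges geometrically to $X$.*

The matrices $P_h$ express the usual ambiguity in the order and scale of the sources. By (3), the noise hypothesis always allows a relative noise level of order $m^{-1/2}$.

The theorem rests on three propositions. From now on, $C$ and $c$ denote positive constants depending only on $\kappa$. The symbol $O(x)$ denotes a matrix or operator whose operator norm is at most $Cx$.

**Proposition 1 (Restricted isometry for any fixed mask).** *Let $0<\delta<1$ and $1\le s\le T$, and let $\mathcal E\subset\mathbb R^{m\times T}$ be a fixed subspace of dimension at most $mr$. There is a constant $C_\delta$, depending only on $\delta$ and $\kappa$, such that if*

$$n\ge C_\delta\,\nu\,\big(s\log(2T/s)+m^2\big),$$

*then the following hold with probability at least $1-(m+2)\exp(-n/C_\delta)$.*

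*(i) For all $Z=\Xi\beta+(\Xi^\dagger)^T\gamma+Z_0$ with $\beta,\gamma\in\mathcal S_s$ and $Z_0\in\mathcal E$,*

$$\big|\|\mathcal LZ\|^2-\|Z\|^2\big|\le\delta\,(\|\beta\|+\|\gamma\|+\|Z_0\|)^2 .$$

*(ii) For all $E\in\mathbb R^{m\times r}$ and $\beta\in\mathcal S_s$, we have $\|\mathcal L(E\beta)\|\le C\nu^{-1/2}\|E\|\,\|\beta\|$.*

The usual union bound does not give (i). There are $\binom Ts^r$ supports, whereas a matrix concentrated in one channel is measured only $n$ times. That argument therefore loses a factor $r$. We use instead a matrix version of Chevet's inequality.

For the next two statements, put

$$\zeta=p^{-1}\sqrt{m\log T/T},\qquad\text{so that (4) gives}\qquad\sqrt m\,\zeta\le C_0^{-1/2}\log^{-2}T. \tag{5}$$

**Proposition 2 (Missing data act as Gaussian noise).** *Assume (4), with $C_0$ large enough. On an enlarged probability space, there are a $2m\times T$ standard Gaussian matrix $\Gamma$ and an $m\times2m$ matrix $\Theta$ such that $\alpha,\Gamma,\Theta$ are independent and, with probability at least $1-T^{-2}$,*

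$$B=\tilde\Xi\alpha+\tilde\Theta\Gamma,\quad\tilde\Xi=\Xi+O(\zeta),\quad\tilde\Theta=\Theta+O(\zeta),\quad\Theta=O(1),\quad\tilde\Theta\tilde\Theta^T=yy^T/n .$$

Thus $B$ is nearly a completely observed mixture with additive Gaussian noise. Such noise has no fourth cumulant, which is why the first stage can find $\Xi$ before any pixel has been restored.

**Proposition 3 (First estimate).** *Assume (4), with $C_0$ large enough. With probability at least $1-CT^{-2}$, the first stage returns exactly $r$ columns. After reordering them and changing their signs,*

$$\|\Xi^{(0)}-\Xi\|\le C\sqrt r\,\zeta\le CC_0^{-1/2}\sqrt\nu .$$

## 2 Applications To Multichannel Inpainting

The following dimension counts give benchmarks for Theorem 1.

**Proposition 4 (Necessary sampling).** *Let $N=0$, and allow an estimator to know $\Xi$, $\Phi$ and the support of $\alpha$.*

*(i) If $\alpha$ has more than $mn$ non-zero entries, the estimator returns $\alpha$ with probability zero.*

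*(ii) Suppose that row $i$ of $\Xi$ has no zero entry and that $\alpha$ has more than $n$ non-zero columns. An estimator using only the samples of channel $i$ returns any given missing pixel of that channel with probability zero.*

In the two applications below, the last three conditions of (4) are assumed.

### 2.1 Inpainting in an unknown colour space

Take $r=m$, as in the adaptive experiments of [1]. Since $\nu\le1$, the theorem applies to every fixed mask with $n$ samples per channel as soon as

$$mn\ge C_0\,K\log(1/p).$$

For a dictionary of redundancy $T/t$, an observed fraction $C_0(T/t)\,p\log(1/p)$ is therefore enough. This fraction does not depend on the number of channels.

By Proposition 4(i), even the oracle needs about $K$ samples. Its standard algorithm also pays the logarithm. Indeed, when all channels share one mask, the oracle problem splits into $m$ Gaussian compressed sensing problems. For each of them, Basis Pursuit needs about $2l\log(1/p)$ samples when $p$ is small [15].

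By contrast, $\alpha$ has on average $(1-(1-p)^m)T\ge\frac12\min(ml,T)$ non-zero columns. If $\Xi$ has no zero entry, Proposition 4(ii) shows that channel-by-channel inpainting needs of the order of $\min(ml,T)$ samples per channel. The adaptive method needs only of the order of $l\log(1/p)$.

### 2.2 Hyperspectral mosaics

Hyperspectral data often contain far fewer sources than channels. Suppose that each row of $\Xi$ has squared norm at most $\mu r/m$. Suppose also that at most one channel is observed at each pixel, as with a mosaic filter. Then $\nu\le\mu r/m$, and it suffices that

$$mn\ge C_0\,\mu\,K\log(1/p).$$

Within the range allowed by (4), adding channels does not increase the total number of samples required. A channel may then have far fewer samples than a single source has active coefficients.

**Relation to compressed sensing :** By rotation invariance, Theorem 1 also covers Gaussian compressive acquisition of sources that are sparse in any known orthonormal basis. The channels may use identical, disjoint or partly shared sensing vectors.

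For identical vectors, restricted isometry estimates follow from the Kronecker structure [6, 8]. For disjoint vectors, the operator is block diagonal, and the estimates of [7] carry four logarithmic factors. For row-sparse matrices, Proposition 1 treats all overlaps with the single factor $\log(2T/s)$, at the cost of the additive term $m^2$.

Blind methods that exploit only the rank of $\Xi\alpha$, such as [16], need at least of the order of $rT$ measurements. Exploiting rank and sparsity together is known to be difficult. Combining the corresponding convex penalties gives no improvement in order under standard measurement models [17]. The near-optimal guarantees of [18] require sparse factors with dominant entries. Theorem 1 exploits both structures, using instead the independence of the sources and the large ratio $T/m$.

## 3 Relations With BSS

Once Proposition 2 is available, the first stage is an ICA method, and its ingredients come from earlier work. The use of cumulants to remove Gaussian noise is classical; see [19] for provable algorithms. Projecting onto the leading eigenspace of the cumulant operator and slicing it at random with split samples follows Auddy and Yuan [11]. The final refinement is the fixed-point iteration of Hyvärinen and Oja [20].

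Proposition 2 itself uses Gaussian conditioning, a device familiar from the analysis of message passing [21]. Local convergence of alternating dictionary updates for complete data is studied in [22].

For fixed $p$, our requirement on $T$ is $m^2$ up to logarithms. This is the sample size that [11] identifies for efficient ICA with complete data, with low-degree evidence that the exponent cannot be lowered for general ICA. Hence the two size conditions in (4) are those of the two easier problems in the introduction. The number of samples is that of the oracle problem, and the number of atoms is that of complete-data ICA.

When $p$ tends to zero, the condition on $T$ requires $l\gtrsim m\sqrt T\log^{5/2}T$. The theorem therefore does not cover extremely sparse sources. We do not know whether efficient blind recovery at the oracle rate is possible for them.

## 4 Conclusion

Under the hypotheses of Theorem 1, learning the spectral dictionary from incomplete data changes the sampling requirement by at most a constant factor. The dictionary, the sources and the missing pixels are then recovered exactly by an algorithm close to adaptive mMCA.

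We have not optimized the constants, so the theorem does not quantify the gain for three colour channels. It also does not cover pixel masks combined with deterministic transforms such as the DCT or curvelets. Both questions remain open, as does the case of an unknown overcomplete spectral dictionary.

## References

1. Bobin, J., Moudden, Y., Fadili, J., Starck, J.L.: Morphological diversity and sparsity for multichannel data restoration. J. Math. Imaging Vision **33** (2009) 149–168
2. Bobin, J., Starck, J.L., Fadili, J., Moudden, Y.: Sparsity and morphological diversity in blind source separation. IEEE Trans. Image Process. **16** (2007) 2662–2674
3. Kleinsteuber, M., Shen, H.: Blind source separation with compressively sensed linear mixtures. IEEE Signal Process. Lett. **19** (2012) 107–110
4. Jiang, M., Bobin, J., Starck, J.L.: Joint multichannel deconvolution and blind source separation. SIAM J. Imaging Sci. **10** (2017) 1997–2021
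5. Golbabaee, M., Arberet, S., Vandergheynst, P.: Compressive source separation: theory and methods for hyperspectral imaging. IEEE Trans. Image Process. **22** (2013) 5096–5110
6. Duarte, M., Baraniuk, R.: Kronecker compressive sensing. IEEE Trans. Image Process. **21** (2012) 494–504
7. Eftekhari, A., Yap, H.L., Rozell, C., Wakin, M.: The restricted isometry property for random block diagonal matrices. Appl. Comput. Harmon. Anal. **38** (2015) 1–31
8. Roth, I., Flinth, A., Kueng, R., Eisert, J., Wunder, G.: Hierarchical restricted isometry property for Kronecker product measurements. arXiv:1801.10433 (2018)
9. Spielman, D., Wang, H., Wright, J.: Exact recovery of sparsely-used dictionaries. In: COLT (2012)
10. Sun, J., Qu, Q., Wright, J.: Complete dictionary recovery over the sphere I. IEEE Trans. Inf. Theory **63** (2017) 853–884
11. Auddy, A., Yuan, M.: Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156 (2023)
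12. Gleichman, S., Eldar, Y.: Blind compressed sensing. IEEE Trans. Inf. Theory **57** (2011) 6958–6975
13. Nguyen, T., Soni, A., Hegde, C.: On learning sparsely used dictionaries from incomplete samples. In: ICML (2018)
14. Blumensath, T., Davies, M.: Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal. **27** (2009) 265–274
15. Donoho, D., Tanner, J.: Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc. **22** (2009) 1–53
16. Nayer, S., Vaswani, N.: Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. IEEE Trans. Inf. Theory **69** (2023) 1177–1202
17. Oymak, S., Jalali, A., Fazel, M., Eldar, Y., Hassibi, B.: Simultaneously structured models with application to sparse and low-rank matrices. IEEE Trans. Inf. Theory **61** (2015) 2886–2908
18. Lee, K., Wu, Y., Bresler, Y.: Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. IEEE Trans. Inf. Theory **64** (2018) 1666–1698
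19. Arora, S., Ge, R., Moitra, A., Sachdeva, S.: Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. In: NIPS (2012)
20. Hyvärinen, A., Oja, E.: A fast fixed-point algorithm for independent component analysis. Neural Comput. **9** (1997) 1483–1492
21. Bayati, M., Montanari, A.: The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory **57** (2011) 764–785
22. Agarwal, A., Anandkumar, A., Jain, P., Netrapalli, P.: Learning sparsely used overcomplete dictionaries via alternating minimization. SIAM J. Optim. **26** (2016) 2775–2799
23. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
24. Araki, H., Yamagami, S.: An inequality for Hilbert–Schmidt norm. Comm. Math. Phys. **81** (1981) 89–96
25. Chen, R., Gittens, A., Tropp, J.: The masked sample covariance estimator: an analysis using matrix concentration inequalities. Inf. Inference **1** (2012) 2–20

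## Appendix : Proofs

The constants $C,c$ never depend on $\varepsilon$ or $C_0$. We first choose $\varepsilon$ small and then $C_0\ge\varepsilon^{-3}$ large. From (3) and (4),

$$l\ge C_0m^2\log^5T,\qquad t\ge n\ge C_0\,mr\log^5T .$$

We use the following textbook results [23]: Gaussian concentration; the Sudakov–Fernique, Bernstein, Hanson–Wright and Davis–Kahan inequalities; and the operator norm bound for subgaussian sample covariances. We also use four further facts. The *radius* of a set is the supremum of the norms of its elements.

**(F1)** Let $\phi$ be a random seminorm on a $d$-dimensional Euclidean space. Suppose that for each unit vector $x$, $\phi(x)$ has mean at most $a$ and is a $b$-Lipschitz function of a standard Gaussian vector. Then $\sup_{\|x\|=1}\phi(x)\le2a+Cb\sqrt{d+u}$ with probability at least $1-\exp(-u)$. Its mean is at most $2a+Cb\sqrt d$. This follows from a $\frac12$-net with at most $5^d$ points.

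**(F2)** Suppose two sets of matrices have radii $a,b$ and lie in subspaces of dimension at most $d$. Then $\mathbb E\sup\langle V,ZG\rangle\le Cab\sqrt d$, where $V$ and $Z$ range over the two sets. This follows from $\frac14$-nets of the two unit spheres, since the variance of $\langle V,ZG\rangle$ is $\|Z^TV\|^2$.

**(F3)** With $|A|=(A^TA)^{1/2}$, one has $\big\||A|-|A'|\big\|\le\sqrt2\,\|A-A'\|$ [24]. Rectangular matrices are covered by padding with zeros.

**(F4)** Let $Y_j$ be independent centred symmetric $d\times d$ matrices, and let $\varrho\ge2\max(1,\log d)$. By [25, Theorem A.1] and symmetrization,

$$\Big(\mathbb E\Big\|\sum_jY_j\Big\|_{\rm op}^\varrho\Big)^{1/\varrho}\le C\sqrt\varrho\,\Big\|\sum_j\mathbb EY_j^2\Big\|_{\rm op}^{1/2}+C\varrho\,\big(\mathbb E\max_j\|Y_j\|_{\rm op}^\varrho\big)^{1/\varrho}.$$

### Proof of Proposition 1

For a bounded set $\mathcal B$ of matrices with $r$ rows, define

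$$w(\mathcal B)=\mathbb E\sup\{\langle RG_1,\beta\rangle:\ \beta\in\mathcal B,\ R\in\mathbb R^{r\times r},\ \|R\|\le1\},$$

where $G_1$ is standard Gaussian of the same size as $\beta$. This quantity is subadditive under sums of sets, and $w(A\mathcal B)\le\|A\|_{\rm op}w(\mathcal B)$ for $r\times r$ matrices $A$.

Applying (F1) to the variable $R$ gives, for a set of radius $a$,

$$w(\mathcal B)\le2\sup_{\|R\|\le1}\mathbb E\sup_{\beta\in\mathcal B}|\langle RG_1,\beta\rangle|+Cra .$$

This has two consequences.

- If $\mathcal B$ lies in a subspace of dimension at most $r^2$, then $w(\mathcal B)\le Cra$.
- If $\mathcal B$ is the unit ball of $\mathcal S_s$, then $w(\mathcal B)\le C\omega$, where $\omega=\sqrt{s\log(2T/s)}+m$. Indeed, row $k$ of $RG_1$ is $\sigma_k$ times a standard Gaussian vector, with $\sum_k\sigma_k^2\le1$. The expected sum of its $s$ largest squared entries is at most $C\sigma_k^2s\log(2T/s)$.

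**Lemma 1.** *Let $\mathcal B\subset\mathbb R^{r\times T}$ and $\mathcal V\subset\mathbb R^{r\times t}$ have radii $a$ and $b$. Then*

$$\mathbb E\sup_{\beta\in\mathcal B,\,V\in\mathcal V}\langle V,\beta G\rangle\le\sqrt2\,\big(b\,w(\mathcal B)+a\,w(\mathcal V)\big).$$

*Proof.* By homogeneity, take $a=b=1$. To a pair $(\beta,V)$ associate $A=[\beta,V]$ and $R=(AA^T)^{1/2}$. Then $\|R\|\le\sqrt2$ and $|RA|=A^TA$.

The matrix $\beta^TV$ and its transpose are the off-diagonal blocks of $A^TA$. For two pairs, (F3) therefore gives

$$\|\beta^TV-\beta'^TV'\|\le\|RA-R'A'\| .$$

So the increments of the process $\langle G,\beta^TV\rangle$ are dominated by those of $\langle G_1,R\beta\rangle+\langle G_2,RV\rangle$, where $G_1,G_2$ are independent standard Gaussian matrices. The Sudakov–Fernique inequality concludes. ∎

**Proof of (i).** Let $\mathcal B$ consist of the matrices $\beta+(\Xi^T\Xi)^{-1}\gamma$, with $\beta,\gamma$ in the unit ball of $\mathcal S_s$. It has radius at most $C$, and $w(\mathcal B)\le C\omega$. Let $\mathcal E_1$ be the unit ball of $\mathcal E$, and put

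$$\mathcal Z=\Xi\mathcal B+\mathcal E_1,\qquad\Delta=\sup_{Z\in\mathcal Z}\big|\|\mathcal LZ\|^2-\|Z\|^2\big| .$$

By homogeneity, it is enough to show that $\Delta\le\delta$. We will use three observations.

- The set $\mathcal L(\mathcal Z)$ has radius at most $C\sqrt{1+\Delta}$.
- If $V$ is supported on the mask, then $\|\Xi^TV\|\le\sqrt\nu\,\|V\|$.
- By (3), $\sqrt{mr}\le C\omega\sqrt\nu$.

Let $\mathcal L'$ be built from an independent copy $G'$ of $G$. Write $\|Z\|^2=\mathbb E\|\mathcal L'Z\|^2$. The pair $(G+G',G-G')$ has the law of $\sqrt2(G,G')$, so Jensen's inequality gives

$$\mathbb E\Delta\le2\,\mathbb E\sup_{Z,Z'\in\mathcal Z}\langle\mathcal LZ,\mathcal L'Z'\rangle\le4I_1+2I_2,$$

where

$$I_1=\mathbb E\sup_{Z\in\mathcal Z,\,\beta\in\mathcal B}\langle\mathcal LZ,\mathcal L'(\Xi\beta)\rangle,\qquad I_2=\mathbb E\sup_{Z_0,Z_0'\in\mathcal E_1}\langle\mathcal LZ_0,\mathcal L'Z_0'\rangle .$$

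The second inequality follows by splitting $Z'$, then $Z$, and exchanging $G$ and $G'$ in the mixed term.

Conditionally on $G$, (F2) gives

$$I_2\le C\omega\sqrt{\nu/n}\;\mathbb E\sqrt{1+\Delta}.$$

In $I_1$, the inner product equals $n^{-1/2}\langle V,\beta G'\rangle$, with $V$ in the set $\mathcal V=\Xi^T\mathcal L(\mathcal Z)$. This set has radius at most $C\sqrt{\nu(1+\Delta)}$. Lemma 1, conditionally on $G$, yields

$$I_1\le Cn^{-1/2}\big(\omega\sqrt\nu\;\mathbb E\sqrt{1+\Delta}+\mathbb E\,w(\mathcal V)\big). \tag{6}$$

To bound the last term, let $G_2$ be an independent $r\times t$ standard Gaussian matrix, and set $U_R=n^{-1/2}\mathcal M\odot(\Xi RG_2)$. Then

$$\mathbb E\,w(\mathcal V)=\mathbb E\sup_{\|R\|\le1,\,Z\in\mathcal Z}\langle U_R,ZG\rangle .$$

Put $b=\sup_{\|R\|\le1}\|U_R\|$. For each such $R$, $\|U_R\|$ has mean at most $1$ and is $n^{-1/2}$-Lipschitz in $G_2$. Since $n\ge r^2$, (F1) gives $\mathbb Eb\le C$.

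Now condition on $G_2$ and write $Z=\Xi\beta+Z_0$. The matrices $\Xi^TU_R$ form a set of radius at most $b\sqrt\nu$ in a subspace of dimension at most $r^2$. By Lemma 1, the term $\langle\Xi^TU_R,\beta G\rangle$ contributes at most $Cb\omega\sqrt\nu$. By (F2), the term $\langle U_R,Z_0G\rangle$ contributes at most $Cb\sqrt{mr}$. Thus $\mathbb E\,w(\mathcal V)\le C\omega\sqrt\nu$.

Put $x=\omega\sqrt{\nu/n}$. With (6), we have shown that $\mathbb E\Delta\le Cx\sqrt{1+\mathbb E\Delta}$. Hence $\mathbb E\Delta\le Cx$ when $x\le1$.

Finally, let $\Delta'=\sup_{Z\in\mathcal Z}\big|\|\mathcal LZ\|-\|Z\|\big|$. Then $\Delta'^2\le\Delta\le\Delta'(C+\Delta')$, and $\Delta'$ is $Cn^{-1/2}$-Lipschitz in $G$. If $C_\delta$ is large enough, Gaussian concentration gives $\Delta\le\delta$ outside an event of probability $2\exp(-n/C_\delta)$.

**Proof of (ii).** Let $G^{(i)}$ consist of the $n$ columns of $G$ observed in channel $i$. Apply (F1) on each support and take a union bound. With probability at least $1-m\exp(-n)$, every $s$-sparse row vector $v$ and every $i$ satisfy

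$$\|vG^{(i)}\|\le C\big(\sqrt n+\sqrt{s\log(2T/s)}\big)\|v\|\le C\sqrt{n/\nu}\,\|v\| .$$

Therefore $\|\beta G^{(i)}\|\le C\sqrt{n/\nu}\,\|\beta\|$ for $\beta\in\mathcal S_s$. Writing $E_i$ for the rows of $E$,

$$\|\mathcal L(E\beta)\|^2=\frac1n\sum_i\|E_i\beta G^{(i)}\|^2\le\frac C\nu\|E\|^2\|\beta\|^2. \qquad∎$$

### Proof of Proposition 2

Write $\alpha=\sqrt l\,SQ^T$, where $S=(\alpha\alpha^T/l)^{1/2}$ and $Q$ is $T\times r$ with orthonormal columns. By the sample covariance bound, $S=I+O(\zeta)$ outside an event of probability $T^{-3}$.

The matrix $H=Q^TG$ is standard Gaussian and independent of $\alpha$. On an enlarged space,

$$G=QH+(I-QQ^T)G',$$

where $G'$ is standard Gaussian and independent of $(\alpha,H)$.

For an $r\times r$ matrix $A$, put $y_A=\sqrt{l/n}\,\mathcal M\odot(\Xi AH)$. Then $y=y_S+e$. The matrix $\bar y=y_I+e$ depends only on $H$.

Choose a $t\times2m$ matrix $J=[J_1,J_2]$ with orthonormal columns as follows. The first $m$ columns $J_1$ depend only on $H$, and their span contains the rows of $\bar y$. The remaining columns depend only on $(\alpha,H)$, and the span of $J$ contains the rows of $y$. Define

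$$\Gamma=(G'J)^T,\qquad\tilde\Theta=yJ/\sqrt n,\qquad\Theta=\bar yJ/\sqrt n=[\bar yJ_1,\,0]/\sqrt n .$$

Then $\Gamma$ is standard Gaussian, $\alpha,\Gamma,\Theta$ are independent, and $\tilde\Theta\tilde\Theta^T=yy^T/n$. Substituting the decomposition of $G$ into $B$ gives $B=\tilde\Xi\alpha+\tilde\Theta\Gamma$, with

$$\tilde\Xi=\left(\frac{y_SH^T}{\sqrt{nl}}+\frac{eH^T}{\sqrt{nl}}-\frac{\tilde\Theta\Gamma Q}{\sqrt l}\right)S^{-1}. \tag{7}$$

We now condition on $\alpha$. Each estimate below fails with probability at most $T^{-3}$.

For fixed $A$ and a unit vector $u$, the entries of $u^Ty_A$ are independent centred Gaussians. Entry $j$ has variance at most $(\nu l/n)\|A\|_{\rm op}^2\|D_ju\|^2$. Since $\nu l\le n$ and $\sum_j\|D_ju\|^2=n$, (F1) gives $\|y_A\|_{\rm op}\le C\sqrt n\,\|A\|_{\rm op}$.

Apply this with $A=I$ and $A=S-I$, and use $\|e\|\le\sqrt n$. We obtain $\Theta=O(1)$ and $\tilde\Theta=\Theta+O(\zeta)$.

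By the norm bound for Gaussian matrices, the last two terms in the bracket of (7) are $O(\sqrt{m\log T/l})$, hence $O(\zeta)$.

For the first term, take unit vectors $u,v$, and let $H_j$ be the columns of $H$. Then

$$u^T\frac{y_SH^T}{\sqrt{nl}}v=\frac1n\sum_j\langle S\Xi^TD_ju,H_j\rangle\langle v,H_j\rangle .$$

The mean is $u^T\Xi Sv$. The summands are independent, with subexponential norms at most $C\sqrt\nu\,\|D_ju\|/n$. Bernstein's inequality and $\frac14$-nets bound the deviation, uniformly in $u,v$, by

$$C\sqrt{\frac{\nu m\log T}n}+C\,\frac{\sqrt\nu\,m\log T}n\le C\sqrt{\frac{m\log T}l}\le C\zeta .$$

Hence $\tilde\Xi=\Xi+O(\zeta)$. ∎

### Proof of Proposition 3

Stack $\alpha$ and $\Gamma$ into a matrix $x$ with $d=r+2m\le3m$ rows. Its columns are independent and identically distributed. Their coordinates are independent and uniformly subgaussian, with covariance $\Sigma=\operatorname{diag}(pI_r,I_{2m})$. Write $\mathbf e_k$ for the coordinate vectors.

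**Lemma 2.** *Let $z$ be either half of the columns of $x$, and set*

$$\mathcal R(U)=\mathcal K_z(U)-3p(1-p)\sum_{k\le r}U_{kk}\,\mathbf e_k\mathbf e_k^T .$$

*Each of the following holds with probability at least $1-T^{-4}$.*

*(a) $\|\mathcal R(U)\|\le Cp\sqrt m\,\zeta\,\|U\|$ for all symmetric $U$.*

*(b) $\|\mathcal R(U)\|_{\rm op}\le Cp\,\zeta\,\|U\|$ for one given symmetric $U$.*

*Proof.* Put $M_j=z_jz_j^T-\Sigma$ and $\bar M=\hat\Sigma-\Sigma$. Then

$$\mathcal K_z(U)=\frac1{T'}\sum_j\langle U,M_j\rangle M_j-\langle U,\bar M\rangle\bar M-2\hat\Sigma U\hat\Sigma .$$

By independence of the coordinates,

$$\mathbb E\langle U,M_j\rangle M_j=2\Sigma U\Sigma+3p(1-p)\sum_{k\le r}U_{kk}\,\mathbf e_k\mathbf e_k^T .$$

The covariance bound gives $\bar M=O(p\zeta)$, so $\|\bar M\|\le1$ by (5). The terms $\langle U,\bar M\rangle\bar M$ and $\hat\Sigma U\hat\Sigma-\Sigma U\Sigma$ therefore satisfy both bounds. It remains to control the centred average.

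For $\varrho\ge2$ and $\|U\|=1$, the $L^\varrho$ norms of $\|M_j\|$ and $\langle U,M_j\rangle$ are at most $Cd\varrho$ and $C\varrho$. The latter bound is the Hanson–Wright inequality. Also $\|M_jv\|\le\|z_j\|\,|\langle z_j,v\rangle|+1$ for unit $v$. Hölder's inequality gives

$$\mathbb E\langle U,M_j\rangle^2\|M_j\|^2\le Cd^2,\qquad\mathbb E\langle U,M_j\rangle^2\|M_jv\|^2\le Cd .$$

Apply (F4) with $\varrho=C\log T$, followed by Markov's inequality.

- For the operators $M_j\otimes M_j$, the deviation of the average is at most $Cd\sqrt{\log T/T}+Cd^2\log^3T/T$.
- For the matrices $\langle U,M_j\rangle M_j$, it is at most $C\sqrt{d\log T/T}+Cd\log^3T/T$.

By (4), the first term dominates in both cases. ∎

**Whitening.** We have $xx^T/T=\Sigma+O(p\zeta)$ with probability at least $1-T^{-3}$. By Proposition 2, the matrix $M$ diagonalized in step 2 equals $\Xi\Xi^T+O(\zeta)$. In particular, the entries of $\lambda$ lie in $[c,C]$.

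From $WMW^T=I$ we get $W\Xi=R+O(\zeta)$ for some orthogonal $R$. From $W=\operatorname{diag}(\lambda)^{-1}WM$ we get $W(I-\Xi\Xi^\dagger)=O(\zeta)$. Hence $R^TW=\Xi^\dagger+O(\zeta)$.

Conditionally on the data, the law of the output is unchanged if $W$ is replaced by $R^TW$. We may therefore assume that

$$W=\Xi^\dagger+O(\zeta),\qquad W^\dagger=\Xi+O(\zeta).$$

It follows that $WB=(L_0+O(\zeta))x$, where $L_0=[I,\Xi^\dagger\Theta]$ is independent of $x$ and satisfies $L_0=O(1)$.

Let $\mathcal K_1^0,\mathcal K_2^0,\Pi^0$ be defined as in step 3, with $L_0x$ in place of $WB$. Let $\mathcal D$ be the orthogonal projection onto the diagonal matrices. By Lemma 2(a), the cumulant operators of the two halves of $x$ are $O(p)$. Equation (2) and the Davis–Kahan inequality then give, as operators for the Frobenius norm,

$$\mathcal K_i=\mathcal K_i^0+O(\zeta),\quad\mathcal K_i^0=\mathcal D+O(\sqrt m\zeta),\quad\Pi=\Pi^0+O(\zeta),\quad\Pi^0=\mathcal D+O(\sqrt m\zeta). \tag{8}$$

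Moreover, for any $U$ independent of the second half of $x$ given $\Theta$, Lemma 2(b) gives

$$\|\mathcal K_2(U)-\mathcal DU\|_{\rm op}\le C\zeta\|U\| \tag{9}$$

outside a further event of probability $T^{-4}$. We use (9) for the $r$ matrices $\mathbf e_k\mathbf e_k^T$ and the $T$ matrices $\Pi^0V$.

**Every source is found.** The operators $\Pi^0$ and $\Pi-\Pi^0$ have rank at most $2r$. With probability at least $1-T^{-2}$, all trials therefore satisfy

$$\|\Pi^0V\|\le C\sqrt{r\log T},\qquad\|(\Pi-\Pi^0)V\|\le C\zeta\sqrt{r\log T}.$$

Let $g$ be the diagonal of $\Pi^0V$. By (5), (8) and (9),

$$\mathcal K_2(\Pi V)=\operatorname{diag}(g)+O(C_0^{-1/2}).$$

Given $x$ and $\Theta$, the vector $g$ is centred Gaussian. Its covariance is $I+O(\sqrt m\zeta)$ and its variances are at most $1$.

Fix $k$ and put $a=\sqrt{\log2r}$. The event $g_k\ge1.9a$ has probability at least $c/r^2$. The residuals of the other coordinates after regression on $g_k$ are independent of $g_k$. They are all at most $\sqrt2\,a$ with probability at least $\frac12$. The regression coefficients are at most $C\sqrt m\zeta$ in modulus. On both events, $g_k$ therefore exceeds every other coordinate by at least $0.3$.

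In such a trial, the leading eigenvector is within $CC_0^{-1/2}$ of $\pm\mathbf e_k$, and it passes the test by (8). The probability that some $k$ has no such trial is at most $r\exp(-cT/r^2)\le T^{-2}$.

**Refinement.** By (8), any $u$ passing the test satisfies $\max_ku_k^2\ge\sum_ku_k^4\ge0.998$. Up to sign, it is therefore at distance $\tau\le0.05$ from some $\mathbf e_k$.

The vector $\mathcal D(uu^T)u$ has entries $u_i^3$ and lies within $2\tau^2$ of $\mathbf e_k$. Use (9) at $\mathbf e_k\mathbf e_k^T$ and (8) on $uu^T-\mathbf e_k\mathbf e_k^T$. This gives

$$\|\mathcal K_2(uu^T)u-\mathbf e_k\|\le2\tau^2+C\sqrt m\,\zeta\,\tau+C\zeta .$$

Normalization at most doubles this distance. Each step thus replaces $\tau$ by at most $\tau/2+C\zeta$.

Since $\zeta\ge1/T$, every retained vector ends within $C\zeta$ of some $\pm\mathbf e_k$. Step 5 then selects exactly one vector for each $k$. Multiplying by $W^\dagger$ gives the columns of $\Xi$, up to sign, with error $C\zeta$ each. The last inequality of the proposition follows from (3) and (5). ∎

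### Proof of Theorem 1

Let $\Lambda_k$ be the support of row $k$ of $\alpha$. Part (c) of the next lemma says that the other sources have little energy on any set close to $\Lambda_k$.

**Lemma 3.** *With probability at least $1-T^{-2}$, the following hold.*

*(a) $\frac l2I\preceq\alpha\alpha^T\preceq2lI$.*

*(b) For every $k$, $(1-\varepsilon)l\le|\Lambda_k|\le q$, and at most $\varepsilon l$ non-zero entries of row $k$ have modulus below $\varepsilon$.*

*(c) For every $k$, every row vector $f$ with $f_k=0$, and every set $J$ with $|J|\le4\varepsilon l$,*

$$\|(f\alpha)_{\Lambda_k\cup J}\|^2\le C\sqrt\varepsilon\,l\,\|f\|^2 .$$

*Proof.* Part (a) is the covariance bound used above. Part (b) follows from Chernoff's inequality, since a standard Gaussian has modulus below $\varepsilon$ with probability at most $0.8\varepsilon$.

For (c), condition on row $k$ and fix a unit vector $f$ with $f_k=0$. The entries $x_j$ of $f\alpha$ are independent. Given the supports, $x_j$ is centred Gaussian with a variance $v_j\le1$, and $\mathbb Ev_j=p$. Hence, for $\tau=\varepsilon^{-1/2}$,

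$$\mathbb E\exp(x_j^2/4)\le1+p,\qquad\mathbb E\exp\big((x_j^2-\tau)_+/4\big)\le1+\frac{\mathbb E\,x_j^4\exp(x_j^2/4)}{4\tau}\le1+Cp\sqrt\varepsilon .$$

Since $p\le\sqrt\varepsilon$, Markov's inequality bounds both $\sum_{j\in\Lambda_k}x_j^2$ and $\sum_j(x_j^2-\tau)_+$ by $C\sqrt\varepsilon\,l$, outside an event of probability $2\exp(-\sqrt\varepsilon\,l)$. Moreover,

$$\sum_{j\in J}x_j^2\le\tau|J|+\sum_j(x_j^2-\tau)_+ .$$

This proves the bound for the given $f$ and all $J$. The map $f\mapsto\max_J\|(f\alpha)_{\Lambda_k\cup J}\|$ is a seminorm. A $\frac12$-net and a union bound over at most $r5^r$ cases conclude. ∎

Conditionally on $\alpha$, apply Proposition 1 with $s=2q$, $\delta=\varepsilon$ and $\mathcal E=\{E\alpha:E\in\mathbb R^{m\times r}\}$. Its hypothesis follows from (4), since $m^2\le l$. With probability at least $1-1/T$, the conclusions of Propositions 1 and 3 and of Lemma 3 all hold. The rest of the proof is deterministic.

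Both updates commute with the change $(A,\beta)\mapsto(AP,P^{-1}\beta)$ for a scaled permutation $P$. We may therefore reorder and rescale the iterates during the analysis. For a pair $(A,\beta)$ with $\beta\in\mathcal S_q$, put

$$a=\sqrt l\,\|A-\Xi\|,\qquad b=\|\beta-\alpha\|,\qquad\eta=\|e\| .$$

Recall that $\eta\le\varepsilon^3\sqrt{\nu l}$.

**One thresholding step.** Suppose that $a\le\varepsilon\sqrt{\nu l}$. Then $A$ has full column rank and $\|A^\dagger-\Xi^\dagger\|\le C\|A-\Xi\|$. Put $F=A^\dagger\Xi-I$, so that $\sqrt l\,\|F\|\le Ca$.

Let $v$ be the argument of $\mathcal H_q$ in $\beta^+=\mathcal T_A(\beta)$, and let $Z=\Xi\alpha-A\beta$. Then

$$v-\alpha=F\alpha+A^\dagger(\mathcal L^*\mathcal L-I)Z+A^\dagger\mathcal L^*e .$$

We test this identity against a matrix $\gamma\in\mathcal S_{2q}$ of norm one. Decompose

$$Z=\big[\Xi(\alpha-\beta)-(A-\Xi)\alpha\big]+(A-\Xi)(\alpha-\beta),$$

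$$(A^\dagger)^T\gamma=\big[(\Xi^\dagger)^T\gamma\big]+(A^\dagger-\Xi^\dagger)^T\gamma .$$

By Proposition 1(i) and polarization, the bilinear form of $\mathcal L^*\mathcal L-I$ on the two brackets is at most $C\varepsilon(a+b)$ in modulus. The brackets and their images under $\mathcal L$ have norms at most $C(a+b)$ and $C$, respectively. By Proposition 1(ii), the two remainders and their images have norms at most $C\varepsilon b$ and $C\varepsilon$. Therefore

$$|\langle\gamma,v-\alpha-F\alpha\rangle|\le C\varepsilon(a+b)+C\eta .$$

Let $\Omega$ be the union of the supports of $\alpha$ and $\beta^+$. The matrix $\beta^+$ is a best approximation of $v_\Omega$ in $\mathcal S_q$, and $\alpha\in\mathcal S_q$. So $b^+=\|\beta^+-\alpha\|$ is at most $2\|(v-\alpha)_\Omega\|$. We conclude that

$$b^+\le2\|(F\alpha)_\Omega\|+C\varepsilon(a+b)+C\eta. \tag{10}$$

Since $\|F\alpha\|\le Ca$, it follows that

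$$b^+\le b/2+C(a+\eta). \tag{11}$$

**The initial coefficients.** By Proposition 3, $\Xi^{(0)}$ has $a\le\varepsilon^3\sqrt{\nu l}$ when $C_0$ is large. We start from $b=\|\alpha\|\le\sqrt{2rl}$. By (11), $\alpha^{(0)}$ has error at most $\sqrt{2rl}/T+C\varepsilon^3\sqrt{\nu l}$. Using (3) and (4), the pair $(\Xi^{(0)},\alpha^{(0)})$ satisfies

$$\rho:=a+b\le\varepsilon^2\sqrt{\nu l}. \tag{12}$$

**One adaptive step.** Assume (12). Let $P$ be the diagonal part of $A^\dagger\Xi$, so that $\sqrt l\,\|P-I\|\le C\rho$. Replace $(A,\beta)$ by $(AP,P^{-1}\beta)$. The new pair has $a+b\le C\rho$, and its matrix $F$ has zero diagonal.

By (11), $b^+\le C\varepsilon^2\sqrt{\nu l}\le\varepsilon^{3/2}\sqrt l$. In each row, $\beta^+$ therefore misses at most $\varepsilon l$ entries of $\alpha$ of modulus at least $\varepsilon$. By Lemma 3(b), it misses at most $2\varepsilon l$ entries in all. Row $k$ of $\beta^+$ then has at most

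$$q-|\Lambda_k|+2\varepsilon l\le4\varepsilon l$$

non-zero entries outside $\Lambda_k$.

Lemma 3(c), applied to each row of $F$, now gives $\|(F\alpha)_\Omega\|\le C\varepsilon^{1/4}\rho$. By (10),

$$b^+\le C\varepsilon^{1/4}\rho+C\eta. \tag{13}$$

We turn to the least-squares update $A^+$. For every $E\in\mathbb R^{m\times r}$, Proposition 1 and Lemma 3(a) give

$$\|\mathcal L(E\beta^+)\|\ge\|\mathcal L(E\alpha)\|-C\nu^{-1/2}b^+\|E\|\ge\tfrac14\sqrt l\,\|E\| .$$

Hence $A^+$ is unique. The matrix $\mathcal L((A^+-\Xi)\beta^+)$ is an orthogonal projection of

$$y-\mathcal L(\Xi\beta^+)=\mathcal L(\Xi(\alpha-\beta^+))+e,$$

whose norm is at most $Cb^++\eta$. Thus $\sqrt l\,\|A^+-\Xi\|\le C(b^++\eta)$.

Combining this with (13), and taking $\varepsilon$ small enough, the new total error satisfies

$$\rho^+\le\rho/2+C\eta .$$

Since $\eta\le\varepsilon^3\sqrt{\nu l}$, condition (12) is preserved. By induction, the error after $h$ steps is at most $2^{-h}\sqrt l+C\eta$. The product $\Xi^{(h)}\alpha^{(h)}$ does not depend on the rescalings, so it converges geometrically to $\Xi\alpha$ when $N=0$. ∎

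### Proof of Proposition 4

Condition on $\Phi$ and on the support of $\alpha$. In (i), the active coefficients form a non-degenerate Gaussian vector. We observe fewer linear functionals of it than its dimension, so its conditional law has no atoms.

In (ii), row $i$ of $\Xi\alpha$ is a non-degenerate Gaussian vector on the set of non-zero columns of $\alpha$. Restricted to this set of indices, any $n+1$ columns of $\Phi$ are almost surely linearly independent. A missing pixel therefore has positive conditional variance given the $n$ observed pixels. ∎
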